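\documentclass[reprint,amsmath,amssymb,aps,nofootinbib]{revtex4-1}
\usepackage{bm}

\newcommand{\e}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vh}{\bm{h}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bc}{\bm{c}}
\newcommand{\tc}{\tilde{\bm{c}}}
\newcommand{\bch}{\bm{\chi}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Resummed mean-field inference from a single Gaussian identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the resummed mean-field formulas of Jacquin and
Ran\c{c}on. They express the couplings, fields and entropy of an Ising or Potts
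model, at the first nontrivial order in a loop parameter, through the
correlation matrix $\bc$ and an auxiliary (block) diagonal matrix $\bD$. At this
order the function to be minimized is a difference of two Kullback-Leibler
divergences between Gaussians. Only the first depends on the couplings, and
$\bD$ is the shift that allows it to vanish. All the formulas are read off from
this identity, along with the optimality of the couplings and the uniqueness of
the solution with $\bc+\bD$ positive definite, whose existence is also proved.
The correlations may be large or singular, provided that every state of every
unit has nonzero frequency. A short induction then shows that $n$ loops reproduce
the high-temperature and small-correlation series through order $n+1$. As in the
original work, the loop expansion is treated order by order, and we do not claim
that it converges.
\end{abstract}

\maketitle

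\section{Introduction}

Neural recordings and alignments of protein sequences are often modeled by the
distribution of largest entropy that has the observed one- and two-point
averages \cite{Jaynes,NZB}. For $N$ binary units $\sigma_i=\pm1$ this is an Ising
model, with partition function
$Z=\sum_{\bm{\sigma}}\exp(\sum_i h_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j)$.
Fitting it to $f_i=\langle\sigma_i\rangle$ and
$p_{ij}=\langle\sigma_i\sigma_j\rangle$ takes two Legendre transforms, which
define the Gibbs free energy and the entropy,
\begin{equation}
\begin{split}
\cG[\vf,\bJ]&=\inf_{\vh}\Big(\ln Z-\sum_i h_if_i\Big)\ ,\\
\cS&=\inf_{\bJ}\Big(\cG[\vf,\bJ]-\sum_{i<j}J_{ij}p_{ij}\Big)\ .
\end{split}
\end{equation}
Throughout, $|f_i|<1$, a coupling matrix $\bJ$ is real and symmetric with zero
diagonal, and $c_{ij}=p_{ij}-f_if_j$. The diagonal part of $\bc$ is the matrix
$L_{ij}=(1-f_i^2)\delta_{ij}$, and its off-diagonal part is $\tc=\bc-\bL$. We
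write $\bA\succ0$ when $\bA$ is symmetric and positive definite.

Analytical approximations usually start from independent units, whose entropy is
\begin{equation}
\cS_{\rm IM}[\vf]=-\sum_i\sum_{s=\pm1}\frac{1+sf_i}{2}\ln\frac{1+sf_i}{2}\ ,
\end{equation}
with Hessian $\partial_f^2\cS_{\rm IM}=-\bL^{-1}$. The high-temperature series of
$\cG$ in powers of $\bJ$ \cite{Plefka,GY} begins with the naive mean-field
expression $\cG^{\rm NMF}=\cS_{\rm IM}+\sum_{i<j}J_{ij}f_if_j$. Sessak and
Monasson \cite{SM} expanded $\cS$ in powers of $\tc$, and summed its ring
diagrams into
\begin{equation}
\cS^{\rm ring}=\cS_{\rm IM}+\tfrac12\Tr\,(\ln\bc-\ln\bL)\ .
\label{ring}
\end{equation}
The correction is a Gaussian entropy \cite{CM}. It diverges when $\bc$ is
singular, as it often is in poorly sampled data.

Jacquin and Ran\c{c}on (JR) \cite{JR} obtained an approximation free of this
divergence. They inserted a loop parameter $\e$ into the Wetterich equation
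\cite{Wetterich} for $\cG$,
\begin{equation}
\begin{split}
\cG_\e[\vf,\bJ]&=\cG^{\rm NMF}[\vf,\bJ]
 +\frac{\e}{2}\int_0^1\! d\beta\,\Tr\big(\bJ\bch_\e[\vf,\beta\bJ]\big)\ ,\\
\bch_\e&=\big(-\partial_f^2\cG_\e\big)^{-1}\ ,
\end{split}
\label{flow}
\end{equation}
and into the second Legendre transform,
\begin{equation}
\cS_\e=\inf_{\bJ}\Big(\cG_\e[\vf,\bJ]-\sum_{i<j}J_{ij}(f_if_j+\e c_{ij})\Big)\ ,
\label{Seps}
\end{equation}
so that $\e=1$ is the exact problem. The inferred couplings $\bJ^*$ are the
minimizer in Eq.~\eqref{Seps}, and the inferred fields are
$h_i^*=-\partial\cG_\e/\partial f_i$, evaluated at $\bJ^*$.\footnote{This is the
definition that gives Eq.~(40) of \cite{JR}. The derivative
$-\partial\cS_\e/\partial f_i$ at fixed $\bm{p}$ exceeds it by
$(1-\e)\sum_jJ^*_{ij}f_j$, which vanishes at $\e=1$.}

Their main result, Eqs.~(37), (38), (40) and (41) of \cite{JR}, gives the leading
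terms of these quantities as power series in $\e$. We prove it in the following
form. \emph{For every $N$, every $\vf\in(-1,1)^N$ and every real symmetric $\bc$
with diagonal part $\bL$, there is exactly one diagonal matrix $\bD$ such that}
\begin{equation}
\bc+\bD\succ0\ ,\qquad \big[(\bc+\bD)^{-1}\big]_{ii}=1/L_{ii}\quad\forall\,i\ .
\label{resD}
\end{equation}
\emph{When Eqs.~\eqref{flow} and \eqref{Seps} are solved order by order in $\e$,}
\begin{align}
J^*_{ij}&=-\big[(\bc+\bD)^{-1}\big]_{ij}+\cO(\e)\qquad(i\neq j)\ ,
\label{resJ}\\
\cS_\e&=\cS_{\rm IM}+\frac{\e}{2}\Tr\big[\ln(\bc+\bD)-\ln\bL\big]\nonumber\\
&\quad-\frac{\e}{2}\Tr\big(\bD\bL^{-1}\big)+\cO(\e^2)\ ,
\label{resS}\\
h_i^*&=\tanh^{-1}f_i-\sum_jJ^*_{ij}f_j\nonumber\\
&\quad+\e\,\frac{D_{ii}f_i}{(1-f_i^2)^2}+\cO(\e^2)\ .
\label{resh}
\end{align}
The resummed mean-field (RMF) approximation drops the remainders and sets $\e=1$.

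The derivation in \cite{JR} first computes the one-loop free energy, and then
differentiates it to obtain $N(N-1)/2$ nonlinear equations for the couplings. A
solution is assumed to exist, $\bD$ is defined from it, and the fields and
entropy follow by further differentiation and substitution. The assumption can
now be justified by a separate result: after rescaling by $\bL^{1/2}$, the unique
solvability of Eq.~\eqref{resD} is Corollary~5.8 of Zwiernik \cite{Zwiernik}.
Dolinsky and Zuk \cite{DZ} treat a closely related matrix decomposition by
log-determinant duality. Later work on the expansions of $\cG$ and $\cS$
themselves has developed diagrammatic rules around non-Gaussian theories
\cite{KH,KvW,Kuhn}.

In this paper we observe that, at leading order, the integrand of the function
minimized in Eq.~\eqref{Seps} is the $\beta$ derivative of a Kullback-Leibler
divergence between Gaussians. The minimization then reduces to
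$\lambda-1-\ln\lambda\geq0$. We need neither the one-loop free energy, nor the
nonlinear equations for the couplings, nor an outside existence theorem. The
tool is classical. Writing a likelihood as a difference of divergences is the
basis of Csisz\'ar's information projection \cite{Csiszar}, which Speed and
Kiiveri \cite{SK} applied to Dempster's covariance selection problem
\cite{Dempster}. Our contribution is to apply it directly to Eq.~\eqref{flow}.

Section~\ref{sec_proof} proves Eqs.~\eqref{resD}--\eqref{resh}, the key step
being Eq.~\eqref{key}. Section~\ref{sec_exp} relates them to the earlier
expansions, Section~\ref{sec_potts} covers Potts variables, and
Section~\ref{sec_concl} concludes. The Appendix contains the power counting at
all orders.

\section{Derivation of the resummed formulas\label{sec_proof}}

We first spell out what is meant by solving order by order. Put
$\cG_\e=\sum_n\e^n\cG^{(n)}$ and $\bch_\e=\sum_n\e^n\bch^{(n)}$. Matching powers
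of $\e$ in Eq.~\eqref{flow} gives $\cG^{(0)}=\cG^{\rm NMF}$,
$\bch^{(0)}=(\bL^{-1}-\bJ)^{-1}$ and, for $n\geq1$,
\begin{equation}
\begin{split}
\cG^{(n)}&=\frac12\int_0^1\! d\beta\,
 \Tr\big(\bJ\bch^{(n-1)}[\vf,\beta\bJ]\big)\ ,\\
\bch^{(n)}&=\bch^{(0)}\sum_{m=1}^n\big(\partial_f^2\cG^{(m)}\big)\bch^{(n-m)}\ .
\end{split}
\label{rec}
\end{equation}
This determines every coefficient as an analytic function of $(\vf,\bJ)$ wherever
$\bL^{-1}-\beta\bJ$ is invertible for all $\beta\in[0,1]$, that is, wherever
$\bL^{-1}-\bJ\succ0$. We call such couplings admissible. By Eq.~\eqref{flow},
the entropy is $\cS_\e=\cS_{\rm IM}+\e\inf_{\bJ}\cF_\e(\bJ)$, where
\begin{equation}
\cF_\e(\bJ)=\frac12\int_0^1\! d\beta\,
 \Tr\big[\bJ\big(\bch_\e[\vf,\beta\bJ]-\bc\big)\big]\ .
\label{F}
\end{equation}
The minimizer $\bJ^*$ is the power series whose constant term minimizes $\cF_0$
over admissible couplings, and whose higher terms keep $\cF_\e$ stationary.

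For $\bC,\bA\succ0$, the divergence of a centered Gaussian of covariance $\bC$
from one of covariance $\bA^{-1}$ is
\begin{equation}
\begin{split}
\cK(\bC,\bA)&=\tfrac12\big[\Tr(\bC\bA)-N-\ln\det(\bC\bA)\big]\\
&=\tfrac12\sum_k(\lambda_k-1-\ln\lambda_k)\ ,
\end{split}
\label{K}
\end{equation}
where the $\lambda_k>0$ are the eigenvalues of $\bA^{1/2}\bC\bA^{1/2}$. By the
second line, $\cK\geq0$, with equality exactly when $\bA=\bC^{-1}$. By the first,
\begin{equation}
d\cK=\tfrac12\Tr\big[(\bA-\bC^{-1})\,d\bC+(\bC-\bA^{-1})\,d\bA\big]\ .
\label{dK}
\end{equation}

Let $\bC=\bc+\bD\succ0$, with $\bD$ diagonal and for now arbitrary. Since $\bJ$
has zero diagonal, we may replace $\bc$ by $\bC$ in Eq.~\eqref{F}. At $\e=0$ the
integrand becomes $\frac12\Tr[\bJ((\bL^{-1}-\beta\bJ)^{-1}-\bC)]$, which is
$\partial_\beta\cK(\bC,\bL^{-1}-\beta\bJ)$ by Eq.~\eqref{dK}. Hence
\begin{equation}
\boxed{\ \cF_0(\bJ)=\cK(\bC,\bL^{-1}-\bJ)-\cK(\bC,\bL^{-1})\ }
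\label{key}
\end{equation}
for all admissible $\bJ$.

Now choose $\bD$ to minimize $\cK(\bc+\bD,\bL^{-1})$. The minimum is attained:
$\bc+\bD\succ0$ for large $\bD$, and the sublevel sets are compact because
$\lambda-1-\ln\lambda$ diverges at $0$ and at $\infty$. By Eq.~\eqref{dK},
stationarity says that
\begin{equation}
\bJ_0\equiv\bL^{-1}-\bC^{-1}
\label{J0}
\end{equation}
has zero diagonal. This is Eq.~\eqref{resD}. It makes $\bJ_0$ an admissible
coupling matrix, and the rest is read off from Eq.~\eqref{key}.

\emph{Couplings.} The first term vanishes at $\bJ_0$ and is positive elsewhere,
while the second does not depend on $\bJ$. So $\bJ_0$ is the unique minimizer of
$\cF_0$. This reasoning applies to any solution of Eq.~\eqref{resD}. All
solutions therefore give the same $\bJ_0$, and $\bD$ is unique.

\emph{Entropy.} The minimum is the second term. Since $\Tr(\bc\bL^{-1})=N$, it is
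\begin{equation}
\cF_0(\bJ_0)=\tfrac12\Tr\big[\ln(\bc+\bD)-\ln\bL-\bD\bL^{-1}\big]\ .
\label{value}
\end{equation}

\emph{Fields.} By Eqs.~\eqref{flow} and \eqref{F},
$\partial_{f_i}\cG_\e=\partial_{f_i}\cG^{\rm NMF}+\e\,\partial_{f_i}\cF_\e$ at
fixed $\bJ$ and $\tc$. Equation~\eqref{key} remains true when $\vf$ varies with
$\bC$ fixed, and at $\bJ=\bJ_0$ its first term is at its minimum and has zero
derivative. The second term gives
\begin{equation}
-\frac{\partial\cF_0}{\partial f_i}
=\frac12\Tr\Big[(\bC-\bL)\frac{\partial\bL^{-1}}{\partial f_i}\Big]
=\frac12\Tr\Big[\bD\frac{\partial\bL^{-1}}{\partial f_i}\Big]\ ,
\label{field}
\end{equation}
which equals $D_{ii}f_i/(1-f_i^2)^2$.

It remains to restore $\e$. The minimum is nondegenerate, because
$\cK(\bC,\bC^{-1}-\bV)=\frac14\Tr[(\bC^{1/2}\bV\bC^{1/2})^2]+\cO(\bV^3)$. The
implicit function theorem for power series thus gives a unique stationary point
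$\bJ^*=\bJ_0+\cO(\e)$. At this point $\cF_\e$ and $-\partial_{f_i}\cF_\e$ are
given by Eqs.~\eqref{value} and \eqref{field} up to $\cO(\e)$. As
$-\partial_{f_i}\cG^{\rm NMF}=\tanh^{-1}f_i-\sum_jJ_{ij}f_j$, this proves
Eqs.~\eqref{resJ}--\eqref{resh}.

Analyticity in $\e$, which is assumed in \cite{JR}, has not been used. If
$\cG_\e$ is analytic in $(\e,\vf,\bJ)$ near $(0,\vf,\bJ_0)$, the analytic
implicit function theorem shows that the series converge for small $\e>0$. They
then describe a strict local minimum, which is global whenever $\cG_\e$ is convex
in $\bJ$.

\section{Relation to earlier expansions\label{sec_exp}}

The proof shows that the RMF entropy is
\begin{equation}
\cS^{\rm RMF}=\cS_{\rm IM}-\min_{\bD}\cK(\bc+\bD,\bL^{-1})\ .
\label{var}
\end{equation}
Among the centered Gaussians with the measured covariances between distinct
units, it selects the one closest to the Gaussian of covariance $\bL$. When
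$\bc\succ0$, the trial value $\bD=0$ gives Eq.~\eqref{ring}, so that
$\cS^{\rm ring}\leq\cS^{\rm RMF}\leq\cS_{\rm IM}$. When $\bc$ is singular this
trial value is excluded, but the minimum still exists.

Two spins illustrate the positivity condition. With
$\Gamma=c_{12}/\sqrt{L_{11}L_{22}}\neq0$ and $\bD=x\bL$, the equalities in
Eq.~\eqref{resD} reduce to $x(1+x)=\Gamma^2$. Positivity selects
$x=(\sqrt{1+4\Gamma^2}-1)/2$, the root used in \cite{JR}. It is regular at
$|\Gamma|=1$, where $\bc$ is singular.

JR also argued that the loop expansion contains the two earlier series.
Precisely, for $n\geq1$, truncating $\cG_\e$ and $\cS_\e$ after the term $\e^n$
and setting $\e=1$ reproduces the Taylor series of $\cG$ through order
$\bJ^{n+1}$, and that of $\cS$ through order $\tc^{\,n+1}$. Their argument sums
over the partitions of $n$ and inspects representative diagrams. The Appendix
keeps their induction on $n$, but runs it on the quadratic recursion
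\eqref{rec}, where neither is needed.

\section{Potts variables\label{sec_potts}}

Let each unit have $q$ states, with indicators $\sigma_{ia}$ and frequencies
$f_{ia}>0$. In the gauge where all fields and couplings involving state $q$
vanish, the indices $a,b$ run from $1$ to $q-1$, and $f_{iq}=1-\sum_af_{ia}$.
Then $\cS_{\rm IM}=-\sum_i(\sum_af_{ia}\ln f_{ia}+f_{iq}\ln f_{iq})$. The on-site
blocks of $\bc$ form a block diagonal matrix $\bL$, with
\begin{equation}
\begin{split}
L_{ia,ib}&=f_{ia}\delta_{ab}-f_{ia}f_{ib}\ ,\\
(\bL^{-1})_{ia,ib}&=\frac{\delta_{ab}}{f_{ia}}+\frac1{f_{iq}}\ .
\end{split}
\end{equation}
As before $\bL^{-1}=-\partial_f^2\cS_{\rm IM}\succ0$, and the on-site blocks of
$\bJ$ vanish.

Nothing else about the variables enters Eqs.~\eqref{rec}--\eqref{field} or the
Appendix. They hold with ``diagonal'' read as ``symmetric block diagonal'', and
with $N(q-1)$ as the dimension. There is thus a unique such $\bD$ for which
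$\bc+\bD\succ0$ and $(\bc+\bD)^{-1}$ has the same on-site blocks as $\bL^{-1}$.
Equations~\eqref{resJ} and \eqref{resS} are unchanged, and Eq.~\eqref{field}
gives
\begin{equation}
\begin{split}
h^*_{ia}={}&\ln\frac{f_{ia}}{f_{iq}}-\sum_{j,b}J^*_{ia,jb}f_{jb}\\
&+\frac{\e}{2}\Big(\frac{\sum_{b,b'}D_{ib,ib'}}{f_{iq}^2}
 -\frac{D_{ia,ia}}{f_{ia}^2}\Big)+\cO(\e^2)\ .
\end{split}
\end{equation}
These are the Potts formulas of \cite{JR}, with the third derivatives of
$\cS_{\rm IM}$ written out.

\section{Conclusion\label{sec_concl}}

The RMF formulas for Ising and Potts variables all follow from Eq.~\eqref{key}.
The couplings cancel its first term, the entropy correction is its second term,
and the field correction is the derivative of that term. Apart from nonzero
single-site frequencies, no condition on the data is needed. This agrees with the
numerical experience of JR, who could find $\bD$ even for rank-deficient
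correlations. Our results concern the coefficients of the loop expansion. They do
not bound the error made by setting $\e=1$ at strong coupling, for which we refer
to the simulations in \cite{JR}.

\appendix

\section{Power counting in the loop expansion}

Here $\cO(\bJ^k)$ means that the Taylor series in $\bJ$ has no term of degree
below $k$, for any $\vf$. This property is preserved by $\partial_f$.

Since $\bch^{(0)}=\bL+\cO(\bJ)$ and $\Tr(\bJ\bL)=0$, we have
$\cG^{(1)}=\cO(\bJ^2)$. Suppose that $\cG^{(m)}=\cO(\bJ^{m+1})$ and
$\bch^{(m-1)}=\cO(\bJ^{m-1})$ for $1\leq m\leq n$. Each term of $\bch^{(n)}$ in
Eq.~\eqref{rec} then has degree at least $(m+1)+(n-m)=n+1$, and so
$\cG^{(n+1)}=\cO(\bJ^{n+2})$. By induction,
\begin{equation}
\cG^{(n)}=\cO(\bJ^{n+1})\qquad(n\geq1)\ .
\label{orderG}
\end{equation}

It follows that $\sum_n\cG^{(n)}$ is a well-defined formal series in $\bJ$, which
solves Eq.~\eqref{flow} at $\e=1$. The exact $\cG$ solves the same equation,
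because $\cG[\vf,0]=\cS_{\rm IM}$,
$\partial\cG/\partial J_{ij}=\langle\sigma_i\sigma_j\rangle$, and
$(-\partial_f^2\cG)^{-1}=\partial_h^2\ln Z$ is the covariance matrix of the
spins. That equation determines each degree in $\bJ$ from the lower ones. So
$\sum_n\cG^{(n)}$ is the Taylor series of $\cG$, and stopping at $\cG^{(n)}$
omits only $\cO(\bJ^{n+2})$.

For the entropy, Eq.~\eqref{orderG} and
$\bch^{(0)}=\bL+\bL\bJ\bL+\cO(\bJ^2)$ give
\begin{equation}
\cF_\e=-\tfrac12\Tr(\bJ\tc)+\tfrac14\Tr\big[(\bJ\bL)^2\big]+\cdots\ ,
\label{Fseries}
\end{equation}
where each omitted monomial has a degree $r\geq3$ in $\bJ$ and a degree at most
$r-2$ in $\e$. Stationarity thus reads
$\bJ=\bL^{-1}\tc\,\bL^{-1}+\cdots$, where each omitted monomial has a degree
$r\geq2$ in $\bJ$ and at most $r-1$ in $\e$. Iteration gives its unique solution
as a series in $(\e,\tc)$ without constant term. This is the Taylor series of
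$\bJ^*$, since $\bJ_0=0$ at $\tc=0$.

The part of $\bJ^*$ of degree $k$ in $\tc$ has degree at most $k-1$ in $\e$.
Indeed, by induction on $k$, a monomial evaluated on parts of degrees
$k_1+\dots+k_r=k$ carries at most $r-1+\sum_l(k_l-1)=k-1$ powers of $\e$. The
same count in Eq.~\eqref{Fseries} shows that the part of $\cF_\e(\bJ^*)$ of degree
$k$ in $\tc$ has degree at most $k-2$ in $\e$. The coefficient of $\e^n$ in
$\cS_\e=\cS_{\rm IM}+\e\cF_\e(\bJ^*)$ therefore satisfies
\begin{equation}
\cS^{(n)}=\cO(\tc^{\,n+1})\qquad(n\geq1)\ .
\end{equation}
We may now set $\e=1$ in each degree. The iteration becomes the one for the
Legendre transform of the exact $\cG$, which is convex in $\bJ$, so
$\sum_n\cS^{(n)}$ is the Taylor series of $\cS$. Stopping at $\cS^{(n)}$ omits
only $\cO(\tc^{\,n+2})$.

\end{document}
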